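# Rigid Grammars in the Associative-Commutative Lambek Calculus with Added Postulates are Learnable Unless the Postulates Follow from Contraction

Claude

*Autonomous unpublished manuscript*

## Abstract

According to (Costa Florêncio, 2003), rigid grammars in **LP** and **LP**$_\emptyset$ cannot be learned from strings. We determine how far these calculi can be strengthened by postulates (one-premise structural rules) before this fails. If all added postulates follow from contraction, the rigid product-free grammars over two symbols have a limit point. Otherwise the $k$-valued grammars are learnable, for every $k$.

For the calculus with additive connectives we classify all finite sets of structural rules with any number of premises, provided that each variable of a rule occurs in its conclusion. Over two or more symbols, learnability holds exactly when the set passes two decidable arithmetical tests.

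## 1 Introduction

Classical categorial grammars with at most $k$ types per symbol are identifiable in the limit from strings (Gold, 1967; Kanazawa, 1998). For Lambek calculi even $k=1$ is too much. See (Foret and Le Nir, 2002) for **L**, (Béchet and Foret, 2003) for non-commutative systems from **NL** to pregroups, and (Costa Florêncio, 2003) for **LP**, **LP**$_\emptyset$ and **MILL**. The last paper closes by suggesting that learnable classes might be obtained through control over postulates.

We locate the point above **LP** where the negative results stop. Two properties of structural rules matter, called *growing* and *spinal* below. Over an alphabet of at least two symbols:

- If no added rule is growing, there is a limit point, already without product or additives (Theorem 7).
- If finitely many rules are added, none is spinal, and additives are available, there is a limit point of a different kind (Theorem 11).
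- If there is a growing rule and a spinal rule, the $k$-valued grammars are learnable, with or without additives (Theorem 15).

This gives exact classifications for postulates over **LP** and **LP**$_\emptyset$ (Theorem 16), and for finite sets of rules in the presence of additives (Theorem 17). The remaining case, a growing rule with no spinal rule and no additives, cannot arise for postulates and is not settled here.

Spinal rules are adapted from the prespinal equations of (Galatos and St. John, 2022), where their absence is used to prove undecidability. The closest precedents that we know for our main lemma (Lemma 14) are the well-quasi-orders for one-premise knotted rules in (van Alten, 2005) and the finite basis theorem of (Hoffman and Klarner, 1979). The latter concerns sets of integers closed under a total affine operation. Here the sets consist of vectors, and the operations are only partially defined.

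## 2 The Lambek Calculus with structural rules

Antecedents in **LP** are non-empty multisets, and the two slashes coincide. We write $A\multimap B$ for $B/A$, and $A^n$ for $n$ copies of $A$ or for their product. **LP**$_\emptyset$ admits empty antecedents. **MAILL** is **LP**$_\emptyset$ with the unit $1$ and the additives $\wedge,\vee$, under their usual rules. A *calculus* is a set of sequents, with or without these extra connectives, that is closed under the rules of **LP**, cut, and substitution for primitive types.

A *$k$-valued grammar* over a fixed finite alphabet $\Sigma$ has a distinguished type and gives each symbol between one and $k$ types. It is *rigid* if $k=1$. A string belongs to $L(G)$ if some choice of types for its symbols derives the distinguished type. Our negative results use a primitive distinguished type $s$, and our positive results hold with or without this restriction.

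**Definition 1** A *rule* is a tuple $(t_0;t_1,\dots,t_m)$ of vectors in $\mathbb N^h$, with $m\ge1$, such that every $t_j$ has first coordinate 1 and all coordinates of $t_0$ are positive. For possibly empty multisets $\Gamma_1,\dots,\Gamma_h$, let $t(\Gamma)$ consist of $t(i)$ copies of each $\Gamma_i$. The rule is read as

$$\frac{t_1(\Gamma)\vdash C\quad\cdots\quad t_m(\Gamma)\vdash C}{t_0(\Gamma)\vdash C}.$$

The first variable is the *context*. We omit it when writing rules as inequalities. Thus $x^3\le 1\vee x$ infers $\Gamma,\Delta,\Delta,\Delta\vdash C$ from $\Gamma\vdash C$ and $\Gamma,\Delta\vdash C$. Cut is always retained when rules are added.

**Definition 2** A rule is *growing* if some additive map $\sigma:\mathbb N^h\to\mathbb N$ has $\sigma(t_0)>\sigma(t_j)$ for all $j\ge1$.

It is *spinal* if, for some $r$ and some additive $\sigma:\mathbb N^h\to\mathbb N^r$,

$$\sigma(t_0)\notin\{\sigma(t_1),\dots,\sigma(t_m)\}=\{v_1,\dots,v_r\},$$

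where the last non-zero coordinate of $v_i$ is the $i$-th.

Since $r\le m$, both properties are expressible in Presburger arithmetic, and so are decidable. Some examples:

| Rule | Growing | Spinal |
|---|---|---|
| $x\le x^2$ (contraction) | no | yes |
| $x\le 1\vee x^2$ | no | yes |
| $x^3\le 1\vee x\vee x^2$ | yes | no |
| $x^m\le x^n$, $m>n$ | yes | yes |
| $x^3\le 1\vee x$ | yes | yes |
| $x^3y\le 1\vee x\vee x^2y$ | yes | yes |

Write $A^B$ for the lifted type $(A\multimap B)\multimap B$, so that $A\vdash A^B$. The construction in (Costa Florêncio, 2003) counts occurrences of the type $a\multimap a^a$. However, two copies of this type derive one, so the languages there are larger than stated (see the Appendix). We therefore do not rely on that proof. Its idea works if one lifts twice, and its theorems are special cases of Theorem 7.

## 3 The construction of two limit points

A *limit point* of a class of languages is a member that is the union of an infinite strictly ascending chain of members. A class has *finite elasticity* if there are no infinite sequences of elements $w_0,w_1,\dots$ and members $L_1,L_2,\dots$ with $w_0,\dots,w_{i-1}\in L_i$ and $w_i\notin L_i$ for all $i\ge1$. We use three known facts.

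**Lemma 3**

1. *A class with a limit point is not learnable, even non-effectively* (see Kanazawa, 1998).
2. *An indexed class with uniformly decidable membership and finite elasticity has a computable learner that outputs indices* (Wright, 1989; Motoki et al., 1991).
3. *Finite elasticity is preserved by inverse images under a relation that relates each string to finitely many elements* (Kanazawa, 1996).

Both limit points will use the alphabet $\{\mathtt a,\mathtt b\}$. They transfer to larger alphabets by giving every further symbol the type of $\mathtt a$. For $S\subseteq\mathbb N$, let $\langle S\rangle$ be the set of all permutations of the strings $\mathtt a^k\mathtt b$ with $k\in S$.

### 3.1 No growing rule

Let $\mathcal M=\{-\infty,0,2,3,4,\dots,+\infty\}$, with the usual order and addition and with $-\infty$ absorbing. Note that 1 is missing. Interpret product, unit, $\wedge$ and $\vee$ as $+$, $0$, $\min$ and $\max$. Let $x\multimap y$ be the greatest $z\in\mathcal M$ with $x+z\le y$. A sequent holds if the sum of its antecedent is at most its succedent. This is a commutative residuated lattice, so **MAILL** is sound for it.

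**Lemma 4** *Every rule that is not growing is sound for $\mathcal M$.*

*Proof:* We show that the antecedent of the conclusion has at most the value of the antecedent of some premise. If some $\Gamma_i$ has value $-\infty$, so does $t_0(\Gamma)$. If all values are finite, the claim is the negation of Definition 2.

Otherwise some $\Gamma_i$ has value $+\infty$ and none has value $-\infty$. This variable occurs in a premise, since projection on the $i$-th coordinate would otherwise show the rule to be growing. That premise has antecedent value $+\infty$. $\square$

The recursion in the next definition is borrowed from (Béchet and Foret, 2003), where a single lifting is used.

**Definition 5** Let $P=(p^q)^r$, $T=p\multimap P$ and $U=P\multimap P$. Put

$$D_0=E_0=P,\qquad D_{n+1}=T\multimap D_n,\qquad E_{n+1}=U\multimap E_n.$$

For $n\geq1$, define

$$\begin{array}{lll}
G_n:&\mathtt a\mapsto T,&\mathtt b\mapsto(D_n\multimap E_n)\multimap s,\\
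G_+:&\mathtt a\mapsto p\multimap p,&\mathtt b\mapsto(p\multimap p)\multimap s,\\
G_*:&\mathtt a\mapsto s\multimap s,&\mathtt b\mapsto s.
\end{array}$$

**Lemma 6** *In every calculus that is sound for $\mathcal M$,*

$$L(G_n)\setminus\{\mathtt b\}=\langle\{1,\dots,n\}\rangle,\qquad L(G_+)\setminus\{\mathtt b\}=\langle\mathbb N^+\rangle,\qquad L(G_*)=\langle\mathbb N\rangle.$$

*Proof:*

1. The listed strings are generated in **LP**. This is immediate for $G_+$ and $G_*$. For $G_n$, note that $p\vdash P$, whence $U\vdash T$. Let $1\le k\le n$. Apply $D_n$ to $k$ copies of $T$ and $n-k$ copies of $U$, and then apply $k$ more copies of $U$ to the result. This gives $T^k,D_n,U^n\vdash P$, and so $T^k\vdash D_n\multimap E_n$.

2. For the converse, evaluate $p,q,r$ as $2n,2n+1,2n+2$. Since 1 is missing, $p\multimap q=0$ and $p^q=2n+1$. Likewise $P=2n+2$. Hence
$$T=2,\quad U=0,\quad D_n=2,\quad E_n=2n+2,\quad D_n\multimap E_n=2n.$$
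Take $s=4n+2$. A string of $L(G_n)$ with $k$ occurrences of $\mathtt a$ and $l$ of $\mathtt b$ then satisfies $2k+(2n+2)l\le4n+2$. Thus $l\le1$, and $k\le n$ if $l=1$. Taking $s=-\infty$ excludes $l=0$.

   For $G_+$ and $G_*$, take $p=0$. Then $s=2$ excludes $l\ge2$, and $s=-\infty$ excludes $l=0$. $\square$

**Theorem 7** *In every calculus that is sound for $\mathcal M$, the rigid grammars over two symbols that use only $\multimap$ have a limit point. This includes **LP**, **LP**$_\emptyset$ and **MAILL** extended by any set of non-growing rules.*

*Proof:* If infinitely many $L(G_n)$ contain $\mathtt b$, these form a strictly ascending chain with union $L(G_*)$.

Otherwise almost all $L(G_n)$ form such a chain with union $\langle\mathbb N^+\rangle$, and it suffices to show that $\mathtt b\notin L(G_+)$. From $U\vdash T$ we get $D_n\vdash E_n$. If $(p\multimap p)\multimap s\vdash s$ were derivable, substitution would give

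$$(D_n\multimap E_n)\multimap s\ \vdash\ (D_n\multimap D_n)\multimap s\ \vdash\ s,$$

putting $\mathtt b$ in every $L(G_n)$. The last assertion follows from Lemma 4. $\square$

### 3.2 No spinal rule

A growing rule prolongs all sufficiently long arithmetic progressions, so the languages above are then unavailable. We replace $\mathbb N$ by $\Pi_K=\{1,K,K^2,\dots\}$.

For sets $V_1,\dots,V_h\subseteq\mathbb N^d$, let $t(V)$ be the sumset with $t(i)$ independently chosen summands from each $V_i$. Call $Z\subseteq\mathbb N^d$ *strongly closed* under a rule if $t_1(V),\dots,t_m(V)\subseteq Z$ always implies $t_0(V)\subseteq Z$. Only non-empty $V_i$ need be considered.

Strong closure is preserved by intersections. It is also preserved by inverse images under maps $x\mapsto b+Bx$ with entries in $\mathbb N$, since $b$ can be absorbed in the context.

The first half of the next proof gives a version of a result of (Galatos and St. John, 2022).

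**Lemma 8** *If a rule is not spinal, then for all large $K$ every $Z\subseteq\Pi_K$ is strongly closed under it.*

*Proof:*

1. Suppose the $V_i$ are singletons. They define an additive $\sigma:\mathbb N^h\to\mathbb N$ with $\sigma(t_j)\in Z$ for $j\ge1$. The distinct values $\ell_1<\dots<\ell_r$ divide the premises into $r$ ordered blocks.

   The additive maps $\mathbb N^h\to\mathbb N$ that are constant on each block are the non-negative solutions of a homogeneous linear system, so they form a finitely generated monoid. Fix generators for each of the finitely many partitions of the premises. Let $W$ bound their values on the premises, and take $K>mW$.

   For $2\le i\le r$, some generator $\tau_i$ vanishes on the first $i-1$ blocks and is positive on block $i$. Otherwise the value of each generator on block $i$ would be at most $W$ times the sum of its values on earlier blocks. The same would then hold for $\sigma$, contradicting $\ell_i\ge K\ell_{i-1}$.

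   The map $(\sigma,\tau_2,\dots,\tau_r)$ sends the premises to vectors $v_1,\dots,v_r$ of the shape in Definition 2. As the rule is not spinal, it sends $t_0$ to one of them. Hence $\sigma(t_0)\in Z$.

2. In general, part 1 gives $\sum_i t_0(i)x_i\in Z$ for every choice of $x_i\in V_i$. The set $\Pi_K$ cannot contain all of $x,x+e,x+e',x+e+e'$ with $e,e'>0$, because the last is less than twice the second largest. So at most one $V_i$ is not a singleton. If there is none, or if $t_0(i)=1$, we are done.

   Suppose that $x<x'$ lie in $V_i$ and $c=t_0(i)\ge2$. Variable $i$ occurs in some premise, for otherwise the map $t\mapsto t(1)+t(i)$ would show the rule to be spinal. Changing one summand in that premise shows that $x'-x$ is a difference of powers of $K$. By part 1, so is $c(x'-x)$.

   The lowest non-zero base-$K$ digit of such a difference is $K-1$. For $K>c$, multiplication by $c$ changes this digit to $K-c$, a contradiction. $\square$

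Fix a finite set $R$ of non-spinal rules, and a $K\ge4$ for which Lemma 8 applies to all of them. The grammar $H_*$ below divides repeatedly by $K$. It uses $\vee$ to test for zero, as in (Lincoln et al., 1992) and (Galatos and St. John, 2022).

**Definition 9** Take primitive types $c_0,c_1$ and *states* $q_0,q_1,z_0,z_1,s$. Let $J$ be the $\wedge$-conjunction of $1$ and the following *instructions*, for both choices of $\{i,j\}=\{0,1\}$:

$$(q_i\bullet c_i^K)\multimap(q_i\bullet c_j),\qquad q_i\multimap(q_j\vee z_j),\qquad(q_i\bullet c_i)\multimap s,$$
$$(z_j\bullet c_j)\multimap z_j,\qquad z_j\multimap s.$$

Define

$$\begin{array}{lll}
H_n:&\mathtt a\mapsto c_0,&\mathtt b\mapsto(c_0\vee c_0^K\vee\dots\vee c_0^{K^n})\multimap s,\\
H_*:&\mathtt a\mapsto c_0\bullet J,&\mathtt b\mapsto q_0.
\end{array}$$

**Lemma 10** *In **MAILL**$+R$, $L(H_n)=\langle\{1,K,\dots,K^n\}\rangle$ and $L(H_*)=\langle\Pi_K\rangle$.*

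*Proof:*

1. Clearly $H_n$ generates the listed strings. For $H_*$ we derive $q_i,c_i^{K^e},J^l\vdash s$ for all $l\ge K^e$, by induction on $e$. Spare copies of $J$ are discarded using $J\vdash1$. For $e=0$, use the third instruction.

   For $e>0$, use the first instruction $K^{e-1}$ times and the second once. The branch with $q_j$ needs $K^{e-1}$ more copies of $J$, by induction. The branch with $z_j$ needs $K^{e-1}+1$. The branches share their context, and $2K^{e-1}+2\le K^e$.

2. For the converse we use phase semantics (Girard, 1987). Given $Z\subseteq\mathbb N^d$, put $X^\perp=\{w:w+X\subseteq Z\}$. Types denote sets of the form $X^\perp$. Product, $\vee$ and $1$ are the double orthogonals of sum, union and $\{0\}$. Further, $\wedge$ is intersection and $X\multimap Y=\{w:w+X\subseteq Y\}$. A sequent holds if the sumset of its antecedent is included in its succedent.

   **MAILL** is sound for this interpretation. If $Z$ is strongly closed under $R$, so is every $X^\perp$, and then $R$ is sound too.

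   For $H_n$, take $Z=\{1,K,\dots,K^n\}\times\{1\}$, which is strongly closed by Lemma 8. Interpret $c_0$ as $\{(1,0)\}^{\perp\perp}$ and $s$ as $Z=\{0\}^\perp$. The types of $\mathtt a$ and $\mathtt b$ contain $(1,0)$ and $(0,1)$ respectively. So the symbol counts of each generated string lie in $Z$.

3. For $H_*$, identify the seven primitive types with the unit vectors of $\mathbb N^7$, and let $x_i$ count $c_i$. Let $Z$ consist of the vectors that have exactly one occurrence of a state and satisfy its condition:
$$q_i:\ x_i+Kx_j\in\Pi_K,\qquad z_j:\ x_i=0,\qquad s:\ x_0+x_1=0.$$

   To see that $Z$ is strongly closed, suppose that all premise sumsets lie in $Z$, and let $w\in t_0(V)$. Apply Lemma 8 to $\{1\}$ and the number of states. It shows that every member of $t_0(V)$ has exactly one state. Let $y\in V_l$ be the summand of $w$ that carries it. Then $t_0(l)=1$, and no other $V_{l'}$ has a member with a state.

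   Replace $V_l$ by $\{y\}$. We still have $w\in t_0(V)$, and now all members of the premise sumsets have the same state as $w$. The condition for that state defines an inverse image of $\Pi_K$ or of $\{1\}$ under a map $x\mapsto b+Bx$. By Lemma 8, $w$ satisfies it.

   Interpret each primitive $p$ as $\{p\}^{\perp\perp}$. Then $s$ denotes $Z$. An instruction $A\multimap B$ contains $0$ if $B^\perp\subseteq A^\perp$. For the second instruction, this says that $x_j+Kx_i\in\Pi_K$ and $x_i=0$ imply $x_i+Kx_j\in\Pi_K$, which is true. The first and fourth instructions leave the tested quantity unchanged. The other two require only that $q_i+c_i$ and $z_j$ lie in $Z$.

   Hence $J$ contains $0$. A generated string with $k$ occurrences of $\mathtt a$ and $l$ of $\mathtt b$ therefore has $kc_0+lq_0\in Z$. Thus $l=1$ and $k\in\Pi_K$. $\square$

**Theorem 11** *If $R$ is a finite set of non-spinal rules, the rigid **MAILL**$+R$ grammars over two symbols have a limit point.*

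*Proof:* By Lemma 10, the $L(H_n)$ ascend strictly and have union $L(H_*)$. $\square$

## 4 The learnable calculi

Fix a growing rule and a spinal rule, possibly the same one. Call $X\subseteq\mathbb N^d$ *closed* if, for both rules and all additive maps $\sigma$ into $\mathbb N^d$,

$$\sigma(t_1),\dots,\sigma(t_m)\in X\ \Longrightarrow\ \sigma(t_0)\in X.$$

As before, intersections and inverse images under $x\mapsto b+Bx$ preserve closedness. Vectors are compared coordinatewise, and *large* means large in every coordinate.

A *linear set* has the form $b+\mathbb Ne_1+\dots+\mathbb Ne_l$, with $b$ and the *periods* $e_i$ in $\mathbb N^d$. A *semilinear set* is a finite union of linear sets. These are, effectively, the Presburger-definable sets (Ginsburg and Spanier, 1966). The periods of each component can be taken linearly independent (Eilenberg and Schützenberger, 1969).

We first record what each rule says about a closed set $X$.

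**The growing rule.** Let $\sigma$ witness growth, and put $n=\sigma(t_0)$. For $y,e\in\mathbb N^d$, use the map $t\mapsto t(1)y+\sigma(t)e$. It shows that if $y,y+e,\dots,y+(n-1)e\in X$, then $y+ne\in X$. Iterating, one direction at a time, gives

$$\Big\{y+\sum k_ie_i:0\le k_i<n\Big\}\subseteq X\ \Longrightarrow\ y+\sum\mathbb Ne_i\subseteq X.\tag{1}$$

**The spinal rule.** With the notation of Definition 2, write $\sigma(t_0)=\sum\alpha_iv_i$ with $\alpha_i\in\mathbb Q$. Every variable occurs in $t_0$, so the last coordinate of $\sigma(t_0)$ is positive. Hence $\alpha_r>0$.

Put $M=\prod_i v_i(i)$ and $\kappa=\max_i\sum_l v_i(l)$. Let $w_1,\dots,w_r\in M\mathbb N^d$ satisfy $w_{i+1}\ge\kappa w_i$. The triangular system $\sum_{l\le i}v_i(l)y_l=w_i$ has an integral solution, and induction on $i$ gives $0\le y_i\le w_i$. Compose $\sigma$ with the map sending the $l$-th unit vector to $y_l$, and add any $u\in\mathbb N^d$ to the context. For all such $w_i$ and $u$ we obtain

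$$u+w_1,\dots,u+w_r\in X\ \Longrightarrow\ u+\sum\alpha_iw_i\in X.\tag{2}$$

The plan is to use (2), which applies to widely separated points, to produce the progressions that (1) needs.

**Lemma 12** *Let $\alpha>1$ be rational, and let $Y\subseteq\mathbb Q_{\ge0}^d$ contain $x+\alpha(y-x)$ whenever $x\le y$ lie in $Y$. Let $t\ge1$ and $\mu=\alpha(1-\alpha)^{t-1}$. Suppose that $z\in Y$, that $B\subseteq Y$ is finite with all members $\ge\alpha^tz$, and that $W\subseteq Y$ has arbitrarily large members. Then*

$$c+\mu(\underbrace{B+\dots+B}_{t})\subseteq Y,$$

*for some combination $c$ of $z$ and members of $W$ whose coefficients lie in $\mathbb Z[\alpha]$ and sum to $1-t\mu$.*

*Proof:* Consider points $z_I\in Y$, for $I\subseteq[t]=\{1,\dots,t\}$, such that $z_{I'}\ge\alpha^tz_I$ whenever $|I'|>|I|$. We claim that

$$S=\sum_I\alpha^{|I|}(1-\alpha)^{t-|I|}z_I$$

lies in $Y$, and that $z_{[t]}\le S\le\alpha^tz_{[t]}$.

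This is trivial for $t=0$. For $t>0$, let $x$ and $y$ be the corresponding sums for the families $(z_I)$ and $(z_{I\cup\{t\}})$, with $I\subseteq[t-1]$. By induction they lie in $Y$, and

$$x\le\alpha^{t-1}z_{[t-1]}\le z_{[t]}\le y\le\alpha^{t-1}z_{[t]}.$$

Thus $S=x+\alpha(y-x)$ lies in $Y$, between $y$ and $\alpha y$. This proves the claim.

Now put $z_\emptyset=z$ and let the $t$ points with $|I|=1$ range over $B$. Fix the other points in $W$, sufficiently large, in order of increasing $|I|$. The coefficients in $S$ sum to 1, and each singleton has coefficient $\mu$. $\square$

For a closed set $X$, call a rational $\beta\ge0$ *valid* if there is a modulus $Q\ge1$, with $\beta Q\in\mathbb N$, such that for all $u,e\in\mathbb N^d$,

$$u,\ u+Qe\in X\ \Longrightarrow\ u+\beta Qe\in X.$$

**Lemma 13** *If $\alpha_r\ne1$, some integer greater than 1 is valid.*

*Proof:* The numbers 0 and 1 are valid. So is $\alpha=\alpha_r$, by (2) with $w_1=\dots=w_{r-1}=0$. A modulus may be replaced by any multiple. This gives two closure properties, the second by (1):

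- (a) If $\beta\le\gamma$ and $\lambda$ are valid, so is $\beta+\lambda(\gamma-\beta)$.
- (b) If $\gamma>0$ and $\beta+k\gamma$ is valid for $0\le k<n$, it is valid for all $k\in\mathbb N$.

By (a), all powers of $\alpha$ are valid. Let $\nu$ be the denominator of $\alpha$. If $\nu=1$ we are done, so let $\nu>1$. We first find a valid infinite progression $\beta+\mathbb N\gamma\subseteq\mathbb Z[1/\nu]$.

If $\alpha>1$, apply Lemma 12 with $Y=W$ the set of valid numbers in $\mathbb Z[1/\nu]$, and with $z=0$, $B=\{0,1\}$ and $t=n$. Then use (b).

If $\alpha<1$, put $e_{t,k}=\alpha^t+k\alpha^{t-1}(1-\alpha)$ for $t\geq 1$ and $0\le k\le t$. Then $e_{1,0}=\alpha$, $e_{1,1}=1$, and

$$e_{t+1,k}=\alpha e_{t,k}\quad(k\le t),\qquad e_{t+1,t+1}=e_{t,0}+\alpha(e_{t,t}-e_{t,0}).$$

So all $e_{t,k}$ are valid by (a), and (b) applies with $t=n$.

By (a), every $\beta+k\alpha^j\gamma$ is now valid. For large $j$, the reduced denominator of $\alpha^j\gamma$ is a multiple of that of $\beta$. For such $j$, the number $\beta+k\alpha^j\gamma$ is an integer for arbitrarily large $k$. $\square$

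**Lemma 14** *Every closed set is semilinear, and is the closure of a finite subset.*

*Proof:* The second assertion follows from the first, by applying (1) to each linear component. We prove the first by induction on $d$, the case $d=0$ being trivial.

Let $X\subseteq\mathbb N^d$ be closed. For a rational affine hyperplane $H$, the set $H\cap\mathbb N^d$ is a finite union of linear sets with fewer than $d$ periods. Pulling $X$ back along their parametrizations shows, by induction, that $X\cap H$ is semilinear.

Suppose that $X$ is not semilinear. List its semilinear subsets as $Y_1,Y_2,\dots$ and choose $x_i\in X\setminus(Y_1\cup\dots\cup Y_i)$. Then

$$\text{each semilinear subset of }X\text{ contains }x_i\text{ for only finitely many }i.\tag{3}$$

In particular this holds for each $X\cap H$, so all coordinates of $x_i$ tend to infinity. Passing to a diagonal subsequence, we may assume that for every $N$ almost all $x_i$ lie in one coset $\xi_N$ of $N\mathbb Z^d$.

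An *$N$-box* is a set $y+N\{0,\dots,n-1\}^d$. If $X$ includes an $N$-box, then by (1) it includes $y+N\mathbb N^d$. So we contradict (3) once we find, for some $N$, an $N$-box in $X\cap\xi_N$.

Boxes can be found inside skew grids. Let $\delta_1,\dots,\delta_d\in\mathbb Z^d$ be independent, with determinant $\pm N$. Then for some $g\geq1$,

$$\Big\{\sum k_j\delta_j:0\le k_j\le g\Big\}\text{ includes an }N\text{-box contained in }N\mathbb Z^d.\tag{4}$$

Indeed, the points of $N\{0,\dots,n-1\}^d$ are integer combinations of the $\delta_j$. Adding a large multiple of $N\sum\delta_j$ makes all their coefficients non-negative.

*Case 1: $\alpha_r=1$.* Since $\sigma(t_0)\ne v_r$, there is a greatest $l<r$ with $\alpha_l\ne0$. Choose a multiple $M'$ of $M$ such that all $\alpha_jM'$ lie in $M\mathbb Z$. Discard initial terms so that all $x_i$ lie in $\xi_{M'}$, and put $u=x_1$.

Choose $w_1,\dots,w_{r-1}$ successively among the vectors $x_i-u$, growing as (2) requires. Put $\delta=\sum_{j\le l}\alpha_jw_j\in M\mathbb Z^d$. Taking $w_r=x-u$ in (2) shows that

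$$x+\delta\in X\quad\text{for all sufficiently large }x\in X\cap\xi_M.$$

With $w_1,\dots,w_{l-1}$ fixed, almost any $x_i-u$ can serve as $w_l$. These vectors do not lie in a hyperplane, so we obtain $d$ independent vectors $\delta_1,\dots,\delta_d$ with the displayed property.

Take $N$ and $g$ from (4). For large $i$, all points $x_i+\sum k_j\delta_j$ with $0\le k_j\le g$ are large and lie in $\xi_M$. Adding one $\delta_j$ at a time shows that they lie in $X$. By (4), they include an $N$-box in $\xi_N$.

*Case 2: $\alpha_r\ne1$.* By Lemma 13, some integer $\alpha\ge2$ is valid, say with modulus $Q$. Choose a term $u$ of the sequence in $\xi_Q$. Replace $X$ and a tail of the sequence by their inverse images under $x\mapsto u+Qx$, and redefine the $\xi_N$ accordingly. Closedness and (3) are preserved. Now $0\in X$, and $X$ satisfies the hypothesis on $Y$ in Lemma 12.

We apply that lemma twice. First choose independent $\delta_1,\dots,\delta_d$ among the $x_i$, and take $g$ from (4). With $z=0$, $B=\{0,\delta_1,\dots,\delta_d\}$, $W=X$ and $t=dg$, the lemma puts a translate of a non-zero integer multiple of the grid in (4) inside $X$. So $X$ includes an $N$-box for some $N$. By (1) it includes arbitrarily large $N$-boxes, though possibly in the wrong coset.

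For the second application take $t=N$, $\mu=\alpha(1-\alpha)^{N-1}$ and $N'=N|\mu|$. Let $W=X\cap\xi_{N'}$ and $z\in W$. Let $B\subseteq X$ be an $N$-box with least point $y\ge\alpha^Nz$. Fix all but one of the summands from $B$ at $y$. The lemma gives

$$c+\mu Ny+\mu N\{0,\dots,n-1\}^d\subseteq X.$$

Here $c$ is an integer combination of points of $\xi_{N'}$, with coefficient sum $1-N\mu\equiv1\pmod{N'}$. Hence $c\in\xi_{N'}$, and the displayed set is an $N'$-box in $X\cap\xi_{N'}$. $\square$

**Theorem 15** *In any calculus closed under a growing rule and a spinal rule, the $k$-valued grammars have finite elasticity and are learnable from strings, for every $k$ and $\Sigma$. If derivability is recursively enumerable, there is a computable learner that outputs $k$-valued grammars.*

*Proof:* The closed subsets of $\mathbb N^d$ have finite elasticity. Indeed, by Lemma 14 the closure of any sequence $x_0,x_1,\dots$ is finitely generated. Rules have finitely many premises, so it is already the closure of some initial segment $x_0,\dots,x_{i-1}$. Every closed set containing this segment contains $x_i$.

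Given a grammar $G$, list $k$ types for each symbol, with repetitions if necessary. Vectors in $\mathbb N^{\Sigma\times[k]}$ then denote antecedents. Those that derive the distinguished type form a closed set $X_G$.

Let $\pi$ add up the $k$ coordinates of each symbol, and let $L_X$ consist of the strings whose symbol counts lie in $\pi(X)$. Then $L(G)=L_{X_G}$. Since $\pi$ is finite-to-one, the class of all $L_X$ with $X$ closed has finite elasticity, by Lemma 3.3.

Closedness of a semilinear set is a Presburger sentence. So the semilinear presentations of closed sets index this class, with uniformly decidable membership. Lemma 3.2 gives a computable learner whose conjectures $Y_1,Y_2,\dots$ converge to a presentation of some $Y$ with $L_Y$ the target. Choosing a grammar for each $L_Y$ that has one proves learnability.

For the effective version, note that a presentation of the closure of a finite set $F$ can be computed. Enumerate that closure, and search in parallel for a closed semilinear superset of $F$ whose finitely many generators from (1) have all been enumerated. Such a set equals the closure, and one will be found by Lemma 14.

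Now enumerate the $k$-valued grammars as $G^1,G^2,\dots$. Let $Z_{i,t}$ be the closure of the part of $X_{G^i}$ enumerated in $t$ steps. By Lemma 14, for each $i$ we have $Z_{i,t}=X_{G^i}$ for all large $t$. At stage $t$, output the first $G^i$ with $i\le t$ and $\pi(Z_{i,t})=\pi(Y_t)$, or $G^1$ if there is none. The test is decidable, and the outputs converge to the first grammar for the target. $\square$

A *postulate* is an axiom scheme $F\vdash F'$, where $F$ and $F'$ are non-empty products of variables. Here we also allow variables that occur only in $F'$. A postulate is *contractive* if both sides have the same variables and each occurs at least as often in $F'$ as in $F$.

**Theorem 16** *Extend **LP** or **LP**$_\emptyset$ by any set of postulates, and let $|\Sigma|\ge2$ and $k\ge1$. The following are equivalent:*

1. *The $k$-valued grammars are not learnable from strings.*
2. *The rigid product-free grammars have a limit point.*
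3. *Every added postulate follows in **LP** from contraction, $A\vdash A\bullet A$.*
4. *Every added postulate is contractive.*

*If these fail and the set is recursively enumerable, the learner can be taken computable.*

*Proof:* Clearly 4 implies 3. Contraction holds in $\mathcal M$, so 3 implies 2 by Theorem 7. By Lemma 3.1, 2 implies 1.

Suppose that $F\vdash F'$ is not contractive. We derive a scheme $A^m\vdash A^l$ with $m>l\ge1$.

If some variable occurs more often in $F$ than in $F'$, substitute a high power of $A$ for it and $A$ for the other variables.

Otherwise $F'$ has a variable that $F$ lacks. Substitute $A$ for the variables of $F$ and $B$ for the rest. This gives $A^m\vdash A^{m'}\bullet B^c$ with $m'\ge m$ and $c\ge1$. Multiplying both sides by a power of $A$, we may assume $m>2c$. Write $m'=ic+j$ with $0\le j<c$, and take $B=A^i\multimap A$. Then

$$A^m\ \vdash\ A^{ic+j}\bullet B^c\ \vdash\ A^{c+j},\qquad c+j<m.$$

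In either case, taking for $A$ the product of a multiset shows that the calculus is closed under the rule $x^m\le x^l$. (The instance with an empty multiset is trivial.) This rule is growing and spinal, so Theorem 15 applies and 1 fails. $\square$

**Theorem 17** *Let $R$ be a finite set of rules in the sense of Definition 1, and let $|\Sigma|\ge2$ and $k\ge1$. If $R$ contains a growing rule and a spinal rule, the $k$-valued **MAILL**$+R$ grammars are effectively learnable from strings. Otherwise even the rigid grammars have a limit point. It is decidable which case holds.*

*Proof:* Combine Theorems 7, 11 and 15 with the remark after Definition 2. $\square$

**Corollary 18** *Let $|\Sigma|\ge2$, and let the set of rules $R$ contain a spinal rule. The $k$-valued grammars of **LP**$+R$ or **LP**$_\emptyset+R$ are learnable from strings if and only if $R$ contains a growing rule.*

This follows from Theorems 7 and 15.

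## 5 Conclusion

Among the extensions of **LP** by postulates there is a greatest one whose rigid grammars are unlearnable, namely **LP** with contraction. One family of product-free grammars over two symbols witnesses unlearnability in all the calculi below it. Any postulate outside it makes every $k$-valued class learnable, with no bound on the types.

With several premises and additives there are exactly two obstacles: intervals may stay finite, or sets of powers may stay sparse. Different rules can remove them. For example, rigid **MAILL** grammars are unlearnable with $x\le1\vee x^2$ alone and with $x^3\le1\vee x\vee x^2$ alone, but learnable with both.

Our second limit point uses additives for its zero test and its choice of instructions. We do not know for which sets of rules it has a multiplicative counterpart. A simple open case is **LP** with $x^3\le1\vee x\vee x^2$.

## 6 Appendix: A derivation

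Let $C=a\multimap a^a$, the type of the symbol $\mathtt c$ in the grammars $G_n$, $n\ge1$, of Definitions 4 and 9 in (Costa Florêncio, 2003). The following derivation uses no empty antecedent.

1. $C,\ a,\ a\multimap a\vdash a$, by two eliminations.
2. $C,\ a\multimap a\vdash a\multimap a$, from 1 by introduction.
3. $C,\ C,\ a,\ a\multimap a\vdash a$, by cutting 2 into 1.
4. $C,\ C\vdash C$, by two introductions.

Each of those grammars generates $\mathtt{sac}$, and hence $\mathtt{sac}^k$ for all $k\ge1$. So Lemmas 5 and 10 of that paper, which assert that these languages are finite, do not hold as stated. Lemma 6 above takes their place.
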